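# LOCAL MINIMAX RATES FOR CONVEX CLASSES UNDER THE LEAST FAVOURABLE DESIGN

Claude

*Autonomous unpublished manuscript*

Let $\mathcal G$ be a convex class of regression functions on an arbitrary set, and let the errors be independent and subgaussian. For every $g_0\in\mathcal G$, every radius and every sample size, we determine, up to absolute constants, the minimax risk over the ball around $g_0$ under the least favourable design. It is the risk of the hardest box, that is, of the hardest set of points at which functions near $g_0$ can be moved up and down independently. No entropy, smoothness or boundedness condition is needed. A single estimator attains this order, up to a parametric term, for all centres and all radii above a critical value. Several shape constraints are worked out. For classes bounded by the noise level, finite variance suffices and the design may be random.

*Key words and phrases.* Adaptation, convex class, local entropy, local minimax risk, shape constraints, shattering.

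**1. Introduction.** Suppose that we observe
$$y_k=g(x_k)+\varepsilon_k,\qquad k=1,\dots,n.$$
The design points $x_k$ lie in a set $\mathcal X$ and may be repeated. The unknown $g$ belongs to a convex class $\mathcal G$ of real functions on $\mathcal X$. The errors are independent and satisfy, for a known $\sigma>0$,
$$\mathbb E\exp(\lambda\varepsilon_k)\le\exp(\lambda^2\sigma^2/2),\qquad\lambda\in\mathbb R.\tag{1}$$
Write $\|g\|_n^2=n^{-1}\sum_k g(x_k)^2$ and $B_n(g_0,\rho)=\{g\in\mathcal G:\|g-g_0\|_n\le\rho\}$.

Van de Geer (1990) bounded the error of least squares at $g_0$ through the entropy of these balls. She observed that the order of this entropy can often be found without knowing the design. She also pointed out what was missing. The rate depends on $g_0$, in a way that was not understood even for monotone functions. It was not matched by a comparable lower bound. Finally, rates slower than $n^{-1/4}$ were out of reach.

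These remarks lead to one question: what is the best accuracy near a given $g_0$ that can be guaranteed for all designs? We measure it by
$$R_n(g_0,\rho)=\sup_{x_1,\dots,x_n}\ \inf_{\hat g}\ \sup_{g\in B_n(g_0,\rho)}\mathbb E\|\hat g-g\|_n^2,$$
where the last supremum also runs over the error laws satisfying (1).

One kind of subproblem gives an immediate lower bound. Suppose that, at points $z_1,\dots,z_d$, members of $\mathcal G$ take all $2^d$ combinations of values $l_i\pm a_i$. We call this a *box*. Put a fraction $w_i$ of the observations at $z_i$. If $nw_ia_i^2\le\sigma^2$, the signs cannot be recovered, and the risk is at least of order $\sum_i w_ia_i^2$. Let $\Phi_n(g_0,\rho)$ be the largest value of this sum over boxes within distance $\rho$ of $g_0$; the exact definition is in Section 2. Our main result is that nothing in a convex class is harder:
$$\tfrac1{26}\,\Phi_n(g_0,\rho)\le R_n(g_0,\rho)\le C\,\Phi_n(g_0,\rho)\tag{2}$$
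for all $g_0\in\mathcal G$, $0<\rho\le\infty$ and $n\ge1$, with $C$ absolute. The critical radius $\delta_n(g_0)$, at which $\Phi_n\vee\sigma^2/n$ becomes a small fixed fraction of $\rho^2$, is the rate at $g_0$. One estimator attains it at every $g_0$.

EXAMPLE. Let $\mathcal G$ be the nondecreasing functions on $[0,1)$, and let $g_0=0$. The sides of a box are non-overlapping intervals. The intervals $[\sigma2^{-j},\sigma2^{1-j}]$ are as long as their distance from $0$, and the $j$th uses about $4^j$ observations. So there is room for about $\log n$ of them, and $\delta_n^2(g_0)\asymp\sigma^2(\log n)/n$. Section 5 gives the corresponding formula for every bounded right-continuous $g_0$.

The work lies in the upper bound. Large local entropy may be due to functions with tall, narrow peaks, and such functions need not oscillate on many points. However, a peak of height $l$ remains visible when its function has weight $1/l$ in a convex combination. We can therefore merge many small boxes into a large one. The main step is to choose them so that they do not disturb one another and so that the merged box stays close to $g_0$.

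Let us compare this with earlier work. Local entropy governs minimax rates by the theory of Le Cam (1973) and Birgé (1983). Neykov (2023) made this exact for bounded convex sets with Gaussian errors, and gave an estimator that adapts to the entropy at the true point. These results leave the entropy to be computed. Mendelson and Vershynin (2003) bounded the entropy of a bounded class, uniformly in the design, by the shattering dimension times a logarithm. Rudelson and Vershynin (2006) removed the logarithm under a regularity condition on the dimension. Their theorem is the closest predecessor of ours. It does not place the shattering functions near a prescribed $g_0$, and so does not identify the rate there.

Results depending on $g_0$ are known for particular classes; see Zhang (2002), Chatterjee, Guntuboyina and Sen (2015), Bellec (2018), Wei, Fang and Wainwright (2020) and Shang (2026). Reduction to a hardest rectangle goes back to Donoho, Liu and MacGibbon (1990), for orthosymmetric, quadratically convex sets. In (2), only convexity is assumed, and the supremum over designs takes the place of their other conditions.

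Section 2 defines $\Phi_n$. Section 3 bounds local entropy by boxes. Section 4 proves (2) and constructs the estimator, and Section 5 contains examples. Section 6 treats finite variance and random design for bounded classes. The letters $c,C$ denote positive absolute constants unless stated otherwise.

**2. Boxes in $\mathcal G$: Definition and first properties.** Fix $g_0\in\mathcal G$.

DEFINITION. A *box* consists of points $z_1,\dots,z_d\in\mathcal X$, centres $l_i\in\mathbb R$ and half-widths $a_i>0$ with the following property: for each $s\in\{-1,1\}^d$, some $g_s\in\mathcal G$ satisfies $g_s(z_i)=l_i+s_ia_i$ for all $i$. Its *reach* at $z_i$ is $b_i=|l_i-g_0(z_i)|+a_i$.

The points of a box are necessarily distinct. For $0<\lambda\le1$, we *contract* a box by replacing each $g_s$ by $g_0+\lambda(g_s-g_0)$. This multiplies all $a_i$ and $b_i$ by $\lambda$.

DEFINITION. For $0<\rho\le\infty$, let $\Phi_n(g_0,\rho)$ be the supremum of $\sum_iw_ia_i^2$ over all boxes and all real weights with
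$$w_i\ge\frac1n,\qquad\sum_iw_i\le1,\qquad w_ia_i^2\le\frac{\sigma^2}n,\qquad\sum_iw_ib_i^2\le\rho^2.\tag{3}$$
An empty supremum is zero.

A family of functions *shatters* a finite set $\tau$ at levels $(l_x)$ with margin $a>0$ if, for each $s\in\{-1,1\}^\tau$, it contains an $f_s$ with $s_x(f_s(x)-l_x)\ge a$ for all $x\in\tau$.

LEMMA 2.1. (i) *If a convex family shatters $\tau$ at levels $(l_x)$ with margin $a$, its restrictions to $\tau$ include all of $\prod_x[l_x-a,l_x+a]$.*

(ii) *We have $\Phi_n(g_0,\rho)\le\sigma^2$. As functions of $\rho$, $\Phi_n$ is nondecreasing and $\Phi_n/\rho^2$ is nonincreasing.*

(iii) *If $0<\Delta\le\rho$ and $|g(z)-g_0(z)|\ge\Delta$ for some $g\in\mathcal G$ and some $z$, then $\Phi_n(g_0,\rho)\ge\min(\Delta^2/4,\sigma^2/n)$.*

PROOF. (i) Suppose a point $p$ of the product lies outside the convex hull of the restrictions of the $f_s$. Then some vector $q$ has $\langle q,f_s-p\rangle<0$ for every $s$. This fails when $s$ is a vector of signs of $q$.

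(ii) Condition (3) forces $a_i\le\sigma$. The first monotonicity is clear, and the second follows by contraction.

(iii) By convexity, there is a one-point box at $z$ with one endpoint $g_0(z)$ and half-width $\min(\Delta/2,\sigma/\sqrt n)$. Give it weight $1$. □

Let $\eta\in(0,10^{-3})$ be the absolute constant of Theorem 3.4 below. By (ii), the ratio $(\Phi_n\vee\sigma^2/n)/\rho^2$ is continuous and nonincreasing, with limits $\infty$ and $0$.

DEFINITION. The *critical radius* $\delta_n(g_0)$ is the smallest solution $\rho$ of
$$\Phi_n(g_0,\rho)\vee\frac{\sigma^2}n=\eta\rho^2 .$$

**3. Local entropy of convex sets.** We begin in a general framework. Let $\nu$ be a probability measure on a finite set $\Omega$, and let $\|\cdot\|_\nu$ be the norm of $L_2(\nu)$. Let $\mathcal K\subset\mathbb R^\Omega$ be convex, with $0\in\mathcal K$. Let $f$ be a random element of $\mathcal K$ with a finite set $F$ of values, such that
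$$\|f\|_\nu\le1\ \text{ always},\qquad\mathbb Ef(x)^2\le1\ \text{ for every }x\in\Omega.\tag{4}$$
Fix the constants
$$T=400,\qquad\gamma=1/T,\qquad\beta=\gamma/4,\qquad S=400T/\beta,\qquad A=2S.$$
For an integer $d\ge1$, consider the hypothesis
$$\mathcal K\text{ shatters no set of }d\text{ points with margin }1/A\text{ at levels in }[-A,A].\tag{5}$$
This concerns bounded levels only. The first lemma shows that, after discarding small sets, it gives a bound at high levels which improves with the height.

LEMMA 3.1. *Assume* (4) *and* (5). *There are $F'\subset F$ and $\Omega'\subset\Omega$ with*
$$\mathbb P(f\notin F')\le1/T,\qquad\nu(\Omega\setminus\Omega')\le1/T^2\tag{6}$$
*and the following property. If $|l|\ge2S$ and $F'$ shatters $\tau\subset\Omega'$ at the constant level $l$ with margin $\beta|l|$, then $|\tau|<20Sd/|l|$.*

PROOF. We choose successively sets $\tau_j$, levels $l_j$ with $|l_j|\ge2S$, and functions $f_{j,s}\in F$, $s\in\{-1,1\}^{\tau_j}$. After $j$ steps, put
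$$\lambda_i=\frac S{|l_i|},\qquad\Lambda_j=\sum_{i\le j}\lambda_i,\qquad U_j=\bigcup_{i\le j}\tau_i,\qquad G_j=\sum_{i\le j}\lambda_i\operatorname*{ave}_s|f_{i,s}|,$$
and
$$F_j=\Big\{h\in F:\sum_{x\in U_j}|h(x)|\le T|U_j|\Big\},\qquad\Omega_j=\{x:G_j(x)\le T\}.$$
Thus $F_0=F$ and $\Omega_0=\Omega$. By (4), $\|G_j\|_\nu\le\Lambda_j$ and $\mathbb E|f(x)|\le1$. As long as $\Lambda_j\le1$, Markov's inequality shows that $(F_j,\Omega_j)$ satisfies (6).

Suppose that the lemma is false. Whenever $\Lambda_j<1/2$, we can then find $l_{j+1}$ and $\tau_{j+1}\subset\Omega_j$, with $|\tau_{j+1}|\ge20d\lambda_{j+1}$, and functions $f_{j+1,s}\in F_j$ that shatter $\tau_{j+1}$ at level $l_{j+1}$ with margin $\beta|l_{j+1}|$.

At a point $x\in\tau_i$, at least half of the $f_{i,s}$ have absolute value at least $|l_i|$. Hence $G_i(x)\ge S/2>T$, and $x$ is never chosen again. The sets $\tau_j$ are therefore disjoint and nonempty. Since $\Omega$ is finite and each $\lambda_j\le1/2$, we reach a step $J$ with $1/2\le\Lambda_J\le1$. Write $U=U_J$ and $m=|U|$. Then $m\ge10d$.

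For $s\in\{-1,1\}^U$, define
$$f_s=\sum_{j\le J}\lambda_jf_{j,s}\in\mathcal K,$$
where $f_{j,s}$ uses only the restriction of $s$ to $\tau_j$. For $x\in\tau_i$, put $L_x=\lambda_il_i=\pm S$. Then
$$s_x(f_s(x)-L_x)\ge400T-W_s(x),\qquad W_s(x)=\sum_{j\ne i}\lambda_j|f_{j,s}(x)|.\tag{7}$$
The terms with $j<i$ are controlled by $\tau_i\subset\Omega_{i-1}$, and those with $j>i$ by $f_{j,s}\in F_{j-1}$:
$$\operatorname*{ave}_s\sum_{x\in U}W_s(x)\le\sum_i\sum_{x\in\tau_i}G_{i-1}(x)+\sum_j\lambda_jT|U_{j-1}|\le2Tm.$$
So the set $E_s=\{x\in U:W_s(x)>200T\}$ has average size at most $m/100$. At least $2^{m-1}$ vectors $s$ have $|E_s|\le m/50$.

There are at most $2^{0.15m}$ subsets of $U$ of that size. Hence one such set $E$ equals $E_s$ for at least $2^{0.85m-1}$ vectors $s$. Since $m\ge10$, the number of their restrictions to $U\setminus E$ is at least
$$2^{0.83m-1}>2^{m/2}\ge\sum_{i\le m/10}\binom mi .$$
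By the Sauer–Shelah lemma [Sauer (1972)], these restrictions take all sign patterns on some subset of $U\setminus E$ with more than $m/10\ge d$ points. By (7), $\mathcal K$ shatters that subset at levels $\pm S$ with margin $200T$. This contradicts (5). □

The last counting step is of the kind used by Elton (1983). The next lemma is the one-inclusion bound of Haussler, Littlestone and Warmuth (1994). For its use with undefined labels, see Bartlett and Long (1998) and Alon, Hanneke, Holzman and Moran (2021).

LEMMA 3.2. *Let $\mathcal H$ be a family of maps $\Omega\to\{0,1,*\}$. Suppose that every set on which $\mathcal H$ takes all $0$–$1$ patterns has at most $v$ points. Let $X_1,\dots,X_m$ be independent with law $\nu$, where $m\ge0$. There is a rule which computes from $(X_i,h(X_i))_{i\le m}$ a map $\hat h:\Omega\to\{0,1\}$ such that, for every $h\in\mathcal H$,*
$$\mathbb E\,\nu\{x:h(x)\ne*,\ \hat h(x)\ne h(x)\}\le v/(m+1).$$

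PROOF. For $Z\subset\Omega$, the members of $\mathcal H$ with no $*$ on $Z$ give a subset of $\{0,1\}^Z$ of Vapnik–Chervonenkis dimension at most $v$. Join two of its elements if they differ in one coordinate. Haussler, Littlestone and Warmuth showed that such a graph has an orientation with all out-degrees at most $v$. Fix one for every $Z$.

To predict at $x$, let $Z$ consist of $x$ and the sample points not labelled $*$. At most two vertices agree with the labels of these sample points. If there is one, use its value at $x$. If there are two, use the head of the edge between them. If there are none, predict $0$.

Now take $m+1$ points and leave out one at a time. Whenever the omitted label is not $*$, the set $Z$ is the same, and each error corresponds to a different edge leaving $h|_Z$. There are thus at most $v$ errors. Exchangeability gives the result. □

LEMMA 3.3. *Assume* (4) *and* (5). *There is a set $\mathcal C\subset\mathbb R^\Omega$ with $\log|\mathcal C|\le C_0d$, where $C_0$ is absolute, such that*
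$$\mathbb P\Big(\min_{h\in\mathcal C}\|f-h\|_\nu\le\tfrac1{10}\Big)\ge\tfrac14 .$$

PROOF. Take $F'$ and $\Omega'$ from Lemma 3.1. Let $\mathbb P'$ and $\mathbb E'$ denote conditioning on $f\in F'$, so that $\mathbb E'f(x)^2\le2$. We describe $f$ through its level sets.

Put $q=1+\gamma$ and $\xi_j=q^j-1$. The index $j\ge0$ runs over the finitely many values with $\xi_j<\max_{h\in F,\,x\in\Omega}|h(x)|$. For either sign, define
$$h_j^\pm(x)=\begin{cases}1,&x\in\Omega'\text{ and }\pm f(x)\ge\xi_{j+1},\\0,&x\in\Omega'\text{ and }\pm f(x)\le\xi_j,\\ *,&\text{otherwise.}\end{cases}$$
Fix $j$ and a sign, and suppose that these maps take all $0$–$1$ patterns on $\tau$ as $f$ runs through $F'$. Put $l=(\xi_j+\xi_{j+1})/2$, so that $q^j\le1+l$ and $l\le2q^j$. Then $F'$ shatters $\tau\subset\Omega'$ at level $\pm l$ with margin $\gamma q^j/2\ge\max(1/A,\beta l)$. Use (5) if $l<2S$, and Lemma 3.1 otherwise. In both cases,
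$$|\tau|\le40Sd\,q^{-j}.$$

Apply Lemma 3.2 for each $j$ and each sign, with a sample that is independent of $f$ and has size
$$m_j=\lfloor40Sd\,q^j(j+1)^4\rfloor .$$
Let $M_j^\pm$ be the indicator of the set of errors. Averaged over the samples, $\|M_j^\pm\|_\nu$ is at most $q^{-j}(j+1)^{-2}$. Define
$$\hat f=1_{\Omega'}\sum_j\gamma q^j(\hat h_j^+-\hat h_j^-).$$

Let $x\in\Omega'$, and choose $J$ with $\xi_J\le f_+(x)<\xi_{J+1}$. Then $h_j^+(x)=1$ for $j<J$ and $h_j^+(x)=0$ for $j>J$. Since $\sum_{j<J}\gamma q^j=\xi_J$ and $q^J\le1+|f(x)|$,
$$\Big|f_+(x)-\sum_j\gamma q^j\hat h_j^+(x)\Big|\le\gamma(1+|f(x)|)+\sum_j\gamma q^jM_j^+(x).$$
The same holds for the negative part. Also, $\mathbb E'\|f1_{\Omega\setminus\Omega'}\|_\nu\le\sqrt2\gamma$ by (6). We can therefore fix the samples so that
$$\mathbb E'\|f-\hat f\|_\nu\le4\gamma+2\gamma\sum_{j\ge0}(j+1)^{-2}+\sqrt2\gamma\le10\gamma=\tfrac1{40}.\tag{8}$$

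Now $\hat f$ is a function of the labels at the sample points, and we bound their Shannon entropy under $\mathbb P'$. Outside $\Omega'$ the labels are constant. For $x\in\Omega'$,
$$p:=\mathbb P'(h_j^\pm(x)\ne0)\le\mathbb P'(1+|f(x)|>q^j)\le\min(1,6q^{-2j}).$$
The entropy of this label is at most $p\log(2e/p)\le12(j+1)q^{-2j}$. By subadditivity, the entropy of $\hat f$ is at most
$$960\,Sd\sum_{j\ge0}(j+1)^5q^{-j}=:C_1d.$$
The series converges because of the factor $q^{-j}$ gained in Lemma 3.1.

Let $\mathcal C$ consist of the values of $\hat f$ with $\mathbb P'$-probability at least $e^{-4C_1d}$. Then $\log|\mathcal C|\le4C_1d$, and Markov's inequality gives $\mathbb P'(\hat f\notin\mathcal C)\le1/4$. By (8), $\mathbb P'(\|f-\hat f\|_\nu>1/10)\le1/4$. Since $\mathbb P(f\in F')\ge1/2$, the lemma follows. □

We return to regression. A set is called *$\delta$-separated* if all distances between distinct members exceed $\delta$.

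THEOREM 3.4. *There is an absolute $\eta\in(0,10^{-3})$ with the following property. Let $\mathcal G$ be convex, $g_0\in\mathcal G$ and $0<\delta\le\rho<\infty$, and suppose that*
$$\Phi_n(g_0,\rho)\vee\sigma^2/n\le\eta\delta^2 .$$
*Then, for every design and every $g\in B_n(g_0,\rho)$, a $\delta/2$-separated subset of $B_n(g,\delta)$ has at most $\exp\{n\delta^2/(1000\sigma^2)\}$ elements.*

PROOF. By scaling, let $\sigma=1$. Take
$$\eta=\min\Big\{\frac1{18A^4},\ \frac1{4000(1+C_0)}\Big\}.$$
Let $\mathcal F$ be a nonempty separated set as in the statement. It is finite. We make a change of density, by the positive function $u$ with
$$u^2=\operatorname*{ave}_{h\in\mathcal F}(h-g)^2+\delta^2+(\delta/\rho)^2(g-g_0)^2 .$$
Then $\delta^2\le\|u\|_n^2\le3\delta^2$. The set $I=\{k:u(x_k)>A\}$ has at most $3n\delta^2/A^2$ elements.

On $\Omega=\{1,\dots,n\}$, let $\nu(k)=u(x_k)^2/(n\|u\|_n^2)$. For $h\in\mathcal G$, put
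$$\tilde h(k)=\frac{h(x_k)-g(x_k)}{u(x_k)}\,1\{k\notin I\}.$$
The set $\mathcal K=\{\tilde h:h\in\mathcal G\}$ is convex and contains $0$. If $h$ is uniform on $\mathcal F$, then $f=\tilde h$ satisfies (4).

We claim that (5) holds with $d=\lfloor\eta n\delta^2\rfloor+1\le2\eta n\delta^2$. Otherwise, Lemma 2.1(i) gives a box in $\mathcal G$ on $d$ design points $z_i$. No index in $I$ can be shattered, so $\delta\le u(z_i)\le A$. The half-widths and reaches satisfy
$$a_i=\frac{u(z_i)}A,\qquad b_i\le|g(z_i)-g_0(z_i)|+(A+1)u(z_i)\le\frac{3A\rho}\delta\,u(z_i).$$
Choose $w_i=1/(na_i^2)$, which is at least $1/n$. Then
$$\sum_iw_i\le\frac{dA^2}{n\delta^2}\le1,\qquad\sum_iw_ib_i^2\le\frac{9A^4d}{n\delta^2}\,\rho^2\le\rho^2 .$$
Thus (3) holds, and $\Phi_n(g_0,\rho)\ge d/n>\eta\delta^2$. This contradiction proves the claim.

By Lemma 3.3, at least a quarter of the $h\in\mathcal F$ have $\tilde h$ within $1/10$ of a point of $\mathcal C$. The vectors $(h(x_k)-g(x_k))_{k\in I}$ lie in a Euclidean ball of radius $\sqrt n\delta$, which is covered by $17^{|I|}$ balls of radius $\sqrt n\delta/8$. If $h$ and $h'$ share both a point of $\mathcal C$ and one of these balls, then
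$$\|h-h'\|_n^2\le\tfrac3{25}\delta^2+\tfrac1{16}\delta^2<\tfrac14\delta^2,$$
so $h=h'$. Consequently,
$$\log|\mathcal F|\le\log4+C_0d+|I|\log17\le n\delta^2\{2\eta(1+C_0)+9/A^2\}\le n\delta^2/1000.\qquad\square$$

**4. Rates of convergence near $g_0$.** Our estimator is least squares on a net whose mesh follows the local entropy. Estimation on nets is due to Le Cam and Birgé; see also Birgé (2006) and Neykov (2023, Section 4). We give a short construction suited to our purpose.

In constructing the estimator we scale so that $\sigma=1$. Identify a function with its vector of values on the design. Then $\mathcal G$ becomes a convex set $K\subset\mathbb R^n$, with Euclidean norm $|\cdot|=\sqrt n\|\cdot\|_n$.

LEMMA 4.1. *Let $\sigma=1$. For every design there is a $1$-separated set $\mathcal N\subset K$ with the following properties.*

(i) *For $t\in\mathcal N$ and $s>0$, at most $\exp(s^2/750)$ points of $\mathcal N$ lie within distance $s$ of $t$.*

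(ii) *If $\Phi_n(g_0,\rho)\le\eta\rho^2$ and $g\in B_n(g_0,\rho)$, then $\min_{t\in\mathcal N}|g-t|^2\le C(n\Phi_n(g_0,\rho)+1)$.*

PROOF. Call $r>0$ *good* for $t\in K$ if every $r/2$-separated subset of $\{t'\in K:|t'-t|\le r\}$ has at most $\exp(r^2/1000)$ elements. Contracting towards $t$ shows that any number larger than a good one is good. Let $r(t)$ be the least good positive integer. These separated sets have at most $5^n$ elements, so $r(t)$ is bounded.

Fix a sequence $K_0$ that is dense in $K$. For $j=1,2,\dots$ in turn, go through the $t\in K_0$ with $r(t)=j$. Keep $t$ if its distance to each point kept so far exceeds $j$. Let $\mathcal N$ be the set of points kept. Distinct $t,t'\in\mathcal N$ satisfy $|t-t'|>r(t)\vee r(t')$, and each $t\in K_0$ is within $r(t)$ of $\mathcal N$.

Assertion (i) is clear for $s\le r(t)$, and in particular for $s\le1$. If $s>r(t)$, take a maximal $s/2$-separated subset of the points to be counted. It has at most $\exp(s^2/1000)$ elements, and the balls of radius $s/2$ around them cover those points. Since $1/1000+1/3000=1/750$, induction over dyadic ranges of $s$ proves (i).

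In (ii) we may assume $\rho<\infty$, by Lemma 2.1(ii). Put $\delta^2=(\Phi_n(g_0,\rho)\vee n^{-1})/\eta$. The same lemma gives $\Phi_n(g_0,\rho\vee\delta)\le\eta\delta^2$. By convexity and density, there is a $t\in K_0$ with $|t-g|\le1$ and $\|t-g_0\|_n\le\rho$. By Theorem 3.4, $\sqrt n\delta$ is good for $t$. Hence $g$ is within $\sqrt n\delta+2$ of $\mathcal N$. □

Let $\hat g_n$ minimize $|y-t|$ over $t\in\mathcal N$, with ties broken by the order of $K_0$. It depends only on the data, $\mathcal G$ and $\sigma$.

THEOREM 4.2. *Let $\mathcal G$ be convex and assume* (1). *For every design, every $g_0\in\mathcal G$ and every $\rho$ with $\Phi_n(g_0,\rho)\le\eta\rho^2$, in particular for every $\rho\ge\delta_n(g_0)$,*
$$\sup_{g\in B_n(g_0,\rho)}\mathbb E\|\hat g_n-g\|_n^2\le C\Big(\Phi_n(g_0,\rho)+\frac{\sigma^2}n\Big).$$

PROOF. Let $\sigma=1$. Let $t\in\mathcal N$ be nearest to $g$, and put $e=g-t$. For $t'\in\mathcal N$, put $v=t'-t$, and let $E(t')$ be the event $|y-t'|\le|y-t|$. On this event, $2\langle v,e+\varepsilon\rangle\ge|v|^2$. By (1),
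$$\mathbb P(E(t'))\le\mathbb E\exp\big(\tfrac12\langle v,e+\varepsilon\rangle-\tfrac14|v|^2\big)\le\exp\big(|e|^2-|v|^2/16\big).$$
We use only the weaker bound
$$\mathbb P(E(t'))\le\exp\big(|e|^2-|t'-t|^2/160\big).\tag{9}$$
Let $Q$ be the supremum of $|t'-t|$ over the $t'$ for which $E(t')$ occurs. Apply (9) to the points with $|t'-t|^2>320|e|^2$, and count them by Lemma 4.1(i). This gives
$$\mathbb EQ^2\le320|e|^2+\sum_{j\ge0}(j+1)^2\exp\Big(\frac{(j+1)^2}{750}-\frac{j^2}{320}\Big)\le320|e|^2+C.$$
Since $|\hat g_n-t|\le Q$, we obtain
$$\mathbb E|\hat g_n-g|^2\le C\Big(1+\min_{t\in\mathcal N}|g-t|^2\Big).\tag{10}$$
Now use Lemma 4.1(ii). □

THEOREM 4.3. *For every convex $\mathcal G$, every $g_0\in\mathcal G$, $0<\rho\le\infty$ and $n\ge1$, the inequalities* (2) *hold. The lower bound already holds for $N(0,\sigma^2)$ errors.*

PROOF. Write $\Phi=\Phi_n(g_0,\rho)$. If $\Phi>\eta\rho^2$, the constant estimator $g_0$ has risk at most $\rho^2\le\Phi/\eta$. If $\Phi<\sigma^2/n$, Lemma 2.1(iii) shows that each $g\in B_n(g_0,\rho)$ has $\|g-g_0\|_n^2\le4\Phi$, so $g_0$ again suffices. In the remaining case, Theorem 4.2 gives the upper bound.

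The lower bound uses the hypercube method of Assouad (1983). Take a box with weights satisfying (3), and put $W=\sum_iw_i$. The numbers $nw_i/W$ are at least $1$ and sum to $n$. Round them up or down to integers $n_i$ with sum $n$. This changes each by a factor between $1/2$ and $2$. Place $n_i$ observations at $z_i$, and contract the box by $\sqrt{W/2}$.

All $2^d$ functions of the new box belong to $B_n(g_0,\rho)$. Its half-widths $a_i'$ satisfy
$$n_ia_i'^2\le\sigma^2,\qquad\frac1n\sum_in_ia_i'^2\ge\frac14\sum_iw_ia_i^2 .$$
Give the signs the uniform prior. Only the observations at $z_i$ carry information on $s_i$. Hence any guess of $s_i$ is wrong with probability at least $\mathbb P(Z>1)>0.158$, where $Z$ is standard normal. The Bayes risk for the value at $z_i$ is therefore at least $0.158\,a_i'^2$. Sum over the design, and note that $0.158/4>1/26$. □

COROLLARY 4.4. *Let $\mathcal G$ be convex and assume* (1). *For every design and every regression function $g$, whether in $\mathcal G$ or not,*
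$$\mathbb E\|\hat g_n-g\|_n^2\le C\inf_{g_0\in\mathcal G}\big\{\|g-g_0\|_n^2+\delta_n^2(g_0)\big\}.$$
*Conversely, suppose that some member of $\mathcal G$ differs from $g_0\in\mathcal G$ by at least $\sigma/\sqrt n$ at some point. Then there is a design on which, under Gaussian errors, every estimator has maximal risk at least $c\,\delta_n^2(g_0)$ over $B_n(g_0,\delta_n(g_0))$.*

PROOF. The proof of (10) did not use $g\in\mathcal G$. Combine it with Lemma 4.1(ii), applied to $g_0$ itself with $\rho=\delta_n(g_0)$. For the converse, Lemma 2.1(iii) gives $\Phi_n(g_0,\delta_n)\ge\sigma^2/(4n)$. Hence $\Phi_n(g_0,\delta_n)\ge\eta\delta_n^2/4$, and Theorem 4.3 applies. □

**5. Examples.** Fix $\kappa=\sqrt{8/\eta}$ and $t_j=\sigma2^{-j}$. Let $V(t)$ be the supremum of the number of points in a box with all half-widths equal to $t$ and all reaches at most $\kappa t$.

LEMMA 5.1. (i) *We have*
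$$\delta_n^2(g_0)\le C\Big\{\frac{\sigma^2}n+\sum_{j\ge1}\min\Big(\frac{\sigma^2V(t_j)}n,\ t_j^2\Big)\Big\}.$$

(ii) *If some box with $d$ points has $a_i\le\sigma$, $b_i\le5a_i$ and $\sum_i\sigma^2/a_i^2\le n$, then $\delta_n^2(g_0)\ge\sigma^2d/n$.*

PROOF. (i) Consider a weighted box satisfying (3). The indices with $b_i>\kappa a_i/2$ contribute at most $4\rho^2/\kappa^2=\eta\rho^2/2$ to $\sum_iw_ia_i^2$. Among the others, at most $V(t_j)$ have $t_j<a_i\le2t_j$, by Lemma 2.1(i). These contribute at most $\min(\sigma^2V(t_j)/n,4t_j^2)$. Sum over $j$ and use the definition of $\delta_n$.

(ii) Take $w_i=\sigma^2/(na_i^2)$ and $\rho^2=25\sigma^2d/n$. Then $\Phi_n(g_0,\rho)\ge\rho^2/25>\eta\rho^2$, so $\delta_n(g_0)>\rho$. □

LEMMA 5.2. (i) *Few sign patterns. Let $\mathcal G$ be convex and $1\le k\le n$. Suppose that, for each constant $l$, the functions $g-g_0-l$, $g\in\mathcal G$, do not take all strict sign patterns on any set of $k+1$ points. Then*
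$$\delta_n^2(g_0)\le C\,\frac{\sigma^2k}n\log\frac{en}k .$$

(ii) *Monotone functions. Let $\mathcal G$ be the nondecreasing functions on $[0,1)$, and let $g_0\in\mathcal G$ be bounded and right-continuous. Let $N_j$ be the number of intervals $[it_j,(i+1)t_j)$, $i\in\mathbb Z$, that meet the range of $g_0$. If $n\ge11N_0$, then, with absolute constants,*
$$\delta_n^2(g_0)\asymp\sigma^2\sum_{j\ge0}\min\big(N_j/n,\ 4^{-j}\big).$$

(iii) *Convex functions. Let $\mathcal G$ be the convex $1$-Lipschitz functions on the closed unit ball of $\mathbb R^p$, $p\ge2$. Let $g_0$ be constant and $\sigma=1$. Then, with constants depending on $p$,*
$$\delta_n^2(g_0)\asymp n^{-4/(p+3)}.$$

PROOF. (i) Take a box counted by $V(t)$. The open interval with centre $l_i-g_0(z_i)$ and half-width $t$ lies in $[-\kappa t,\kappa t]$ and contains a multiple of $t$. By assumption, at most $k$ of these intervals contain the same multiple. So $V(t)\le(2\kappa+1)k$, and Lemma 5.1(i) applies.

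(ii) If $z_i<z_{i'}$ in a box, then $l_i+a_i\le l_{i'}-a_{i'}$. The sides of a box thus have disjoint interiors. The $\kappa t_j$-neighbourhood of the range has measure at most $(2\kappa+1)t_jN_j$. Hence $V(t_j)\le(\kappa+1)N_j$, which gives the upper bound.

For the lower bound, note that $N_j\le N_{j+1}\le2N_j$. Let $J$ be the largest index with $4^JN_J\le n/11$. The dyadic intervals of levels $0,\dots,J$ that meet the range form a forest under inclusion. Let $\mathcal I$ consist of its leaves, together with the missing child of each node that has only one child. The members of $\mathcal I$ are disjoint. There are fewer nodes with two children than leaves, so
$$\sum_{j\le J}N_j\le2|\mathcal I|.$$
At most $2N_J$ members of $\mathcal I$ have any given level. Their half-lengths $a_i$ therefore satisfy
$$\sum_i\sigma^2/a_i^2\le2N_J\sum_{j\le J}4^{j+1}\le n.$$

For each leaf, choose a point of $[0,1)$ at which $g_0$ takes a value in that leaf. Assign to each member of $\mathcal I$ the chosen point whose value is nearest to its midpoint. This assignment is nondecreasing, and the distance is at most $3a_i$. By right-continuity, we can move the assigned points slightly to the right so that they increase strictly and the distances stay below $4a_i$.

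Any choice of endpoints of the intervals is now interpolated by a nondecreasing function. So we have a box with $b_i\le5a_i$, and Lemma 5.1(ii) gives $\delta_n^2\ge\sigma^2\sum_{j\le J}N_j/(2n)$. By the choice of $J$, the remaining terms satisfy $\sum_{j>J}4^{-j}\le88N_J/n$.

(iii) We may take $g_0=0$. Split a box counted by $V(t)$, $t\le1$, into at most $2\kappa+1$ groups, within which the centres differ by at most $t$. Fix a group with at least two points. For each of its points $z_i$, some $g\in\mathcal G$ is larger at $z_i$, by at least $t$, than at all the other points. Since $g$ is convex and $1$-Lipschitz, $z_i$ has distance at least $t$ from their convex hull. So there is a unit vector $e_i$ with $\langle e_i,z_i-z_j\rangle\ge t$ for all other $j$ in the group.

The points $z_i+e_i$ lie on the boundary of the $1$-neighbourhood of the convex hull of the group. Their squared distances are at least $2\langle e_i-e_j,z_i-z_j\rangle\ge4t$. The nearest-point map sends the sphere of radius $2$ onto this boundary and does not increase distances. Hence $V(t)\le C_pt^{-(p-1)/2}$, and Lemma 5.1(i) gives the upper bound.

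Conversely, let $t=n^{-2/(p+3)}$. Choose $d$ unit vectors $z_i$ with $\langle z_i,z_j\rangle\le1-2t$ for $i\ne j$, where
$$c_pt^{-(p-1)/2}\le d\le t^{-(p-1)/2}=nt^2 .$$
The functions
$$g_s(x)=0\vee\max_{i:s_i=1}\big(\langle z_i,x\rangle-1+2t\big)$$
form a box with $a_i=t$ and $b_i=2t$. Apply Lemma 5.1(ii). □

REMARK. Part (i) covers shape constraints of every order on the line. Let $\mathcal G$ consist of the functions whose divided differences of order $m\ge1$ are nonnegative. Suppose that the domain splits into $r$ intervals, on each of which $g_0\in\mathcal G$ is a polynomial of degree less than $m$. On any $m+1$ points of one interval, one of the two alternating sign patterns is impossible. So, if $mr\le n$, the risk of $\hat g_n$ at $g_0$ is at most $C\sigma^2(mr/n)\log(en/(mr))$, for every design and with $C$ independent of $m$. For $m=1,2$, such bounds are known for least squares [Bellec (2018)]. The condition in (i) is modelled on the extremal points of Baraud and Birgé (2016), whose bounds for density estimation carry a higher power of the logarithm.

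Part (ii) shows that the logarithm in (i) is needed: take $g_0$ with $k$ values at mutual distances at least $\sigma$. It also shows that, for fixed $\sigma$, $N_j\asymp2^{\alpha j}$ with $0<\alpha\le1$ gives $\delta_n\asymp n^{-1/(2+\alpha)}$. In part (iii), the rate is slower than $n^{-1/4}$ as soon as $p>5$.

**6. Finite variance and random design.** In this section we assume that
$$|g|\le\sigma\quad\text{for all }g\in\mathcal G.\tag{11}$$
In the random design model, the pairs $(x_k,y_k)$ are independent and identically distributed, $x_k$ has law $P$, and
$$\mathbb E(\varepsilon_k\mid x_k)=0,\qquad\mathbb E(\varepsilon_k^2\mid x_k)\le\sigma^2 .$$
For this model we assume that $\mathcal G$ consists of measurable functions and has a countable subclass that is dense in it on every finite set of points. Define $R_n^*(g_0,\rho)$ like $R_n(g_0,\rho)$, with the norm $\|\cdot\|_P$ of $L_2(P)$ in both the loss and the ball, and with a supremum over $P$ in place of the one over designs.

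THEOREM 6.1. *Let $\mathcal G$ be convex and assume* (11).

(i) *For fixed designs, Theorems* 4.2 *and* 4.3 *remain true, with another estimator, if the errors are merely independent and centred, with variances at most $\sigma^2$.*

(ii) *In the random design model, $\Phi_n(g_0,\rho)/7\le R_n^*(g_0,\rho)\le C\Phi_n(g_0,\rho)$. Moreover, one estimator $\tilde g_n$, which does not depend on $P$, $g_0$ or $\rho$, satisfies*
$$\mathbb E\|\tilde g_n-g\|_P^2\le C\big(\Phi_n(g_0,\rho)+\sigma^2/n\big)$$
*whenever $g,g_0\in\mathcal G$, $\|g-g_0\|_P\le\rho$ and $\Phi_n(g_0,\rho)\le\eta\rho^2$.*

PROOF. Let $\sigma=1$. The net $\mathcal N$ is now finite. We choose among its points by pairwise tests, as in Birgé (2006), using the function of Catoni (2012),
$$\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2).$$
It is odd, and $e^{\psi(x)}\le1+x+x^2/2$.

Let $\zeta_1,\dots,\zeta_n$ be independent Bernoulli variables, independent of the data, with mean $\pi=1$ for (i) and $\pi=1/2$ for (ii). Define
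$$\Psi(t',t)=\sum_k\zeta_k\,\psi\Big(\frac{t_k'-t_k}{10}\Big(y_k-\frac{t_k+t_k'}2\Big)\Big),\qquad Q(t)=\max\{|t'-t|:t'\in\mathcal N,\ \Psi(t',t)\ge0\}.$$
Let $\hat t$ be the first minimizer of $Q$ on $\mathcal N$. Since $\Psi$ is antisymmetric, $|\hat t-t|\le Q(t)\vee Q(\hat t)=Q(t)$ for all $t\in\mathcal N$.

Condition on the design, and take $t$, $e$ and $v$ as in the proof of Theorem 4.2. The argument of $\psi$ is $Y_k=v_k(e_k-v_k/2+\varepsilon_k)/10$. By (11), $|e_k-v_k/2|\le2$, so
$$\mathbb E(Y_k+Y_k^2/2)\le\frac{v_ke_k}{10}-\frac{v_k^2}{40}\le\frac{e_k^2}5-\frac{v_k^2}{80}.$$
Hence $\mathbb E\exp\Psi(t',t)\le\exp\{\pi(|e|^2/5-|v|^2/80)\}$, and the events $\{\Psi(t',t)\ge0\}$ satisfy (9). Therefore (10) holds for $\hat t$. The rest of the proofs of Theorems 4.2 and 4.3 is unchanged, which proves (i).

For (ii), let $K_0$ come from a fixed enumeration of the countable subclass. A separated subset of a ball in $K$ can be contracted slightly and then approximated from $K_0$. So $r(t)$ is determined by the finite subsets of $K_0$. The whole construction is thus measurable, and it commutes with permutations of the observations.

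We may again assume $\rho<\infty$. Put $\rho'=\rho\vee\|g-g_0\|_n$, so that $\mathbb E\rho'^2\le2\rho^2$. By Lemma 2.1(ii),
$$\Phi_n(g_0,\rho')\le(\rho'/\rho)^2\Phi_n(g_0,\rho)\le\eta\rho'^2 .$$
Apply (10) and Lemma 4.1(ii) conditionally on the design, with radius $\rho'$. Taking expectations and using exchangeability, we get
$$\mathbb E(\hat t_n-g(x_n))^2\le C(\Phi_n(g_0,\rho)+1/n).$$
Conditioning on $\zeta_n=0$ at most doubles the left side, and on that event $y_n$ is not used. Define $\tilde g_n(x)$ as the value of $\hat t_n$ obtained with $x_n=x$ and $\zeta_n=0$, averaged over $\zeta_1,\dots,\zeta_{n-1}$. Jensen's inequality gives the stated bound for $\tilde g_n$. The upper bound for $R_n^*$ follows from the same three cases as in Theorem 4.3.

For the lower bound, take a weighted box satisfying (3), with $W=\sum_iw_i$. Let $P(\{z_i\})=w_i/W$, and contract the box by $\sqrt W$. Its functions lie within $\rho$ of $g_0$ in $L_2(P)$. The number $n_i$ of observations at $z_i$ satisfies $\mathbb En_ia_i'^2\le1$. The function $x\mapsto\mathbb P(Z>\sqrt x)$ is convex and decreasing. So, with Gaussian errors and uniform signs, each sign is again missed with probability at least $\mathbb P(Z>1)>1/7$. The Bayes risk is at least $\sum_iw_ia_i^2/7$. □

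For relations between local entropy and minimax risk under heavy-tailed errors, see also Li and Neykov (2026).

**7. Concluding remarks.** For a convex class, the rate that can be guaranteed near $g_0$ for all designs is decided by an interpolation problem. The solution gives both the upper bound and a design that is least favourable up to a constant. No entropy integral appears, so slow rates need no separate treatment.

Convexity cannot be weakened to star-shapedness. Let $\mathcal X$ be infinite, and let $\mathcal G$ consist of the functions that are nonzero at no more than one point. Every box has a single point, so $\Phi_n\le\sigma^2/n$. Yet on $n$ distinct design points, Fano's lemma gives a minimax risk at least of order $\sigma^2(\log n)/n$.

The lower bounds concern the least favourable design, which may depend on $g_0$, $\rho$ and $n$. For a prescribed design we obtain only an upper bound, and the true risk may be smaller. Our constants are large, and we make no claim that the net can be computed efficiently. Nor do we claim these rates for least squares over all of $\mathcal G$. It would be of interest to decide, in terms of boxes, at which $g_0$ that estimator attains $\delta_n(g_0)$.
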